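# Minimax Entropy Estimation for a Component of a Mixture with Varying Mixing Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the differential entropy of one component of a finite mixture with known varying weights. The components lie in a Besov class $B^s_{r,q}(A,L)$ of densities whose support has Lebesgue measure at most $A$, where $1\le r<\infty$, $s>1/r$ and $L$ is large enough. Suppose that the Gram matrix of the weights is uniformly nonsingular, and that the other components have total weight at least of order $\varepsilon$ in every observation and at most $\varepsilon$ in a fixed fraction of them. We prove that, uniformly in $\varepsilon\in[0,1]$, the minimax error has the exact order
$$\Big(\frac{\varepsilon}{n\log^3n}\Big)^{\frac{s}{2s+1}}+(n\log n)^{-\frac{s}{s+1}}+n^{-\frac12}.$$
For fixed $\varepsilon>0$, no finite smoothness gives the parametric rate, and the effective sample size is $n\log^3 n$.

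## I. INTRODUCTION

In a mixture with varying mixing proportions, each subject belongs to one of $m$ populations, and only the probabilities of membership are known. The data are independent real random variables $X_1,\dots,X_n$, where $X_i$ has density
$$p_i(x)=\sum_{k=1}^m\omega_k(i)f_k(x).$$
Here

- $\omega(i)=(\omega_1(i),\dots,\omega_m(i))^T$ is a known probability vector;
- $f_1,\dots,f_m$ are unknown densities.

For a fixed $l$, we ask how well one can estimate the entropy
$$H(f_l)=\int\eta(f_l(x))\,dx,\qquad \eta(u)=-u\log u .$$

Earlier work on this model includes estimation of the component distributions (Maiboroda, 1996), wavelet estimation of their densities and derivatives (Pokhyl'ko, 2005; Prakasa Rao, 2010), and testing (Autin and Pouet, 2009). Fan, Ke and Shi (2026) treat grouped data with unknown weights. The paper [1] bounds the $L_p$ risk of a linear wavelet estimator over $B^s_{r,q}(A,L)$, and its hypotheses suggest our question. The conditions $|\operatorname{supp}f_l|\le A$ and $s>1/r$ bound the entropy from above and below without any tail condition. Its positive weights mean that observations may fall where $f_l$ vanishes, which is where $\eta$ is singular.

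For a pure sample, that is $m=1$, entropy estimation is well developed; see Birgé and Massart (1995) and Berrett, Samworth and Yuan (2019). The closest result is due to Han, Jiao, Weissman and Wu (2020). On the unit interval they obtain the minimax rate $(n\log n)^{-s/(s+1)}+n^{-1/2}$ over Lipschitz balls with $0<s\le2$ and $2\le r<\infty$. They also treat higher dimensions, and unbounded supports under tail conditions. The effective sample size $n\log n$ appears as well for discrete entropy (Jiao et al., 2015; Wu and Yang, 2016) and for the $L_1$ norm in white noise (Lepski, Nemirovski and Spokoiny, 1999; Han, Jiao and Mukherjee, 2020). We know of no minimax result for the entropy of a component when $m\ge2$.

We find that mixing changes both the power of $n$ and the logarithmic gain, and we determine the transition from pure to mixed samples. For $m=1$, our result also covers $1\le r<2$ (with $s>1/r$) and supports of finite measure scattered over the whole line.

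Estimating an approximant without bias, and proving lower bounds by matching moments, are ideas from the last group of papers and from Cai and Low (2011). Priors with a bounded $r$-th moment come from the two papers of Han et al. The main new step is a telescoping sum of Haar estimators with a different approximant at each level, similar in form to multilevel Monte Carlo (Giles, 2008). It exploits any smoothness $s$ while using only nonnegative averages of $f_l$.

Section II collects the approximation lemmas. Section III gives the estimator, the upper bound and the lower bound.

## II. PRELIMINARIES ON BESOV CLASSES AND APPROXIMATION

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the fixed parameters $m,s,r,q,A,L$ and on the constants $\lambda,B$ of Section III. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout, $1\le r<\infty$, $1\le q\le\infty$ and $s>1/r$. We fix $\alpha\in(\frac1{s+1},1)$.

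**Definition 2.1.** Let $D=\lfloor s\rfloor+1$, and let $\Omega_D(f,t)$ be the $D$-th modulus of smoothness in $L_r(\mathbb R)$. Put
$$\|f\|_{B^s_{r,q}}=\|f\|_r+\|t^{-s}\Omega_D(f,t)\|_{L_q(dt/t)}.$$
The class $B^s_{r,q}(A,L)$ consists of the probability densities with $\|f\|_{B^s_{r,q}}\le L$ whose support has Lebesgue measure at most $A$.

This norm is equivalent to the one in [1]. We use four classical facts, for $f$ in the class (see [7], and [5] for the last).

- *Embedding:* $\|f\|_\infty\lesssim1$. Since $-\log\|f\|_\infty\le H(f)\le\log A$, also $|H(f)|\lesssim1$.
- *Marchaud:* for $0<t\le1/2$, the norm $\|f(\cdot+t)-f\|_r$ is $\lesssim t^s$ if $s<1$, and $\lesssim t\log(1/t)$ if $s\ge1$.
- *Whitney:* if $\mathbb R$ is partitioned into intervals $I$ of length $h$, there are polynomials $\pi_I$ of degree less than $D$ with $\sum_I\|f-\pi_I\|^r_{L_r(I)}\lesssim h^{sr}$.
- *Remez:* if $\deg\pi<D$, $E\subset I$ and $|E|\ge|I|/2$, then $\|\pi\|_{L_r(I)}\lesssim\|\pi\|_{L_r(E)}$.

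**Definition 2.2.** Let $\mathcal D_j$, $j\ge0$, be the dyadic intervals of length $2^{-j}$, called cells. Let $P_jf$ be the Haar projection, which averages $f$ on each cell. Denote the halves of a cell $Q$ by $Q',Q''$, and put $F(Q)=\int_Qf$. With $0/0=0$, define
$$\theta_Q=\frac{|F(Q')-F(Q'')|}{F(Q)},\quad V_j=\sum_{Q\in\mathcal D_j}\theta_QF(Q),\quad S_j(\sigma)=\sum_{Q\in\mathcal D_j}\theta_Q^2\min(F(Q),\sigma).$$

**Lemma 2.3.** Let $f\in B^s_{r,q}(A,L)$ and $N\ge1$. There is a nonnegative piecewise polynomial $\pi$, of degree less than $D$ and with $\lesssim N$ pieces, which vanishes outside at most $2AN$ intervals of length $1/N$ and satisfies $\|f-\pi\|_1\lesssim N^{-s}$.

*Proof:* Apply Whitney's estimate with $h=1/N$. Call $I$ full if $f>0$ on at least half of it. There are at most $2AN$ full intervals. Put $\pi=\max(\pi_I,0)$ on them and $\pi=0$ elsewhere.

If $I$ is not full, the Remez inequality on $E=I\cap\{f=0\}$ gives $\|\pi_I\|_{L_r(I)}\lesssim\|f-\pi_I\|_{L_r(I)}$. Hence $\|f\|_{L_r(I)}\lesssim\|f-\pi_I\|_{L_r(I)}$. Summing over all $I$ gives $\|f-\pi\|_r\lesssim N^{-s}$. The function $f-\pi$ vanishes outside a set of measure $3A$, so Hölder's inequality finishes the proof. ∎

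**Lemma 2.4.** For $f\in B^s_{r,q}(A,L)$ and $j\ge0$:

1. If $i\ge8A2^j$, the $i$-th largest mass $F(Q)$, $Q\in\mathcal D_j$, is $\lesssim i^{-s-1}$. Consequently
$$\int(P_jf)^\alpha\lesssim1,\qquad \sum_{Q\in\mathcal D_j}\min(nF(Q),1)\lesssim2^j+n^{1/(s+1)}.$$
2. $V_j\lesssim2^{-js}$ if $s<1$, and $V_j\lesssim(j+1)2^{-j}$ if $s\ge1$.
3. $0\le H(P_jf)-H(f)\le\sum_{k\ge j}V_k$.
4. $S_j(\sigma)\lesssim\min(V_j,\sigma^{s/(s+1)})$ for all $\sigma>0$.

*Proof:* (1) Use Lemma 2.3 with $N=i/(8A)\ge2^j$. Then $\pi$ vanishes outside at most $i/2$ cells, and the remaining cells have total mass $\lesssim i^{-s}$. This gives the first claim. The other two follow by summation, using $F(Q)\lesssim2^{-j}$ and $\alpha(s+1)>1$.

(2) We have $V_j\le\|f(\cdot+2^{-j-1})-f\|_1$. Apply Hölder's inequality on a set of measure $2A$, and then Marchaud's estimate.

(3) If $G$ is concave and continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, then for $0\le a\le b$,
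$$2G\big(\tfrac{a+b}2\big)-G(a)-G(b)=-\int_a^b\min(u-a,b-u)\,G''(u)\,du.\tag{1}$$
For $G=\eta$ this lies in $[0,b-a]$. Therefore $0\le H(P_kf)-H(P_{k+1}f)\le V_k$. On bounded intervals $\eta$ is Hölder of order $(1+\alpha)/2$, so by part (1),
$$|H(P_kf)-H(f)|\lesssim\Big(\int|P_kf-f|^\alpha\Big)^{1/2}\|P_kf-f\|_1^{1/2}\to0 .$$

(4) Clearly $S_j(\sigma)\le V_j\le1$, so we may assume $\sigma\le1$. Take $\pi$ from Lemma 2.3, and define $\theta_Q(\pi)$ as in Definition 2.2. We claim that
$$\sum_{Q\in\mathcal D_j}\theta_Q(\pi)^2\lesssim N .$$
There are $\lesssim N$ cells containing a breakpoint. Suppose that $Q$ lies in a piece where $\pi$ is a nonzero polynomial with complex roots $z$. We have $|\pi'/\pi|\le\sum_z|x-\operatorname{Re}z|^{-1}$ and $|a-b|/(a+b)\le|\log(a/b)|$. Comparing $\pi(x)$ with $\pi(x+|Q|/2)$ gives
$$\theta_Q(\pi)\le\sum_z\min\big(1,|Q|/\operatorname{dist}(Q,\operatorname{Re}z)\big).$$
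The squares of these bounds have a bounded sum over the cells of each piece. This proves the claim.

The function $(a,b)\mapsto(\frac{a-b}{a+b})^2\min(a+b,\sigma)$ is $5$-Lipschitz in each variable on $[0,\infty)^2$. Hence $S_j(\sigma)\lesssim N\sigma+N^{-s}$. Choose $N=\sigma^{-1/(s+1)}$. ∎

**Definition 2.5.** Let $K\ge1$ be an integer, $M\ge2K$ and $\rho=M/K^2$. With $U_{K-1}$ the Chebyshev polynomial of the second kind, put
$$R_M(x)=e^{-x/M}\Big(\frac{U_{K-1}(e^{-x/(2M)})}{K}\Big)^4=\sum_{k=1}^{2K-1}c_ke^{-kx/M},$$
$$d_M(x)=\int_0^\infty\min(x,u)R_M(u)\frac{du}u,\qquad \eta_M=\eta-d_M,\qquad \kappa(t)=\sum_kc_k\mathbf 1\{t\le k/M\}.$$

Here $\sum c_k=1$. The recurrence for $U_k$ gives $\sum|c_k|\le81^K$, so $|\kappa|\le81^K$. From $|U_{K-1}(\cos\vartheta)|\le\min(K,1/\sin\vartheta)$ and $2\sinh(u/2)\ge u$ we get
$$0\le R_M(x)\le\min(1,\rho^2/x^2),\qquad x>0.\tag{2}$$
Also $d_M''=-R_M/x$. Thus, with $T=2K/M\le1$,
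$$\eta_M''(x)=-\frac{1-R_M(x)}x=-\int_0^Te^{-tx}\kappa(t)\,dt .\tag{3}$$
In particular $\eta_M'(0)$ is finite.

**Lemma 2.6.**

1. $0\le d_M(x)\lesssim\min(\rho,\rho^{1-\alpha}x^\alpha)$, and $0\le d_M'(x)\le1+\log_+(\rho/x)$.
2. $d_{2M}(2x)=2d_M(x)$, and $\eta_{2M}'(2x)=\eta_M'(x)-\log2$.
3. For $a,b\ge0$ and $\theta=|a-b|/(a+b)$,
$$0\le d_{2M}(a+b)-d_M(a)-d_M(b)\le8\theta^2\min(a+b,\rho).$$
4. $|\eta_M''(x)|\le\min(1/x,81^K)$.

*Proof:* Part (1) follows from formula (2) and $\min(x,u)\le\min(u,x^\alpha u^{1-\alpha})$. Part (2) is a change of variables. Part (4) follows from formulas (2) and (3).

For part (3), let $a\le b$ and apply formula (1) to $d_M$. If $\theta\ge1/2$, the integral is at most $\int_0^bR_M\le\min(b,2\rho)$. If $\theta<1/2$, then $a\ge(a+b)/4$, and the integral is at most
$$\frac{(b-a)^2}{4a}\min(1,\rho/a)\le\theta^2\min(a+b,4\rho).\qquad∎$$

For counts $N^+,N^-$, put $Z=N^+-N^-$ and $W_t=(1-t)^{N^+}(1+t)^{N^-}$. The latter is a two-sample form of the device of Good and Toulmin (1956). Define
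$$\hat\eta_M(N^+,N^-)=\eta_M'(0)Z-\int_0^T\frac{W_t-1+tZ}{t^2}\,\kappa(t)\,dt .$$
The fraction is a polynomial in $t$, and $\hat\eta_M(0,0)=0$.

**Lemma 2.7.** Let $N^+,N^-$ be independent Poisson variables with means $x+y$ and $y$, where $x,y\ge0$. If $M\ge2K+\sqrt{Ky}$, then
$$\hat\eta_M=\eta_M(x)+\eta_M'(x)(Z-x)+\xi,\qquad E\xi=0,\quad E\xi^2\le e^{21K}\big(\min(x,1)+y\big).$$

*Proof:* Put $v=x+2y=\operatorname{Var}Z$. The Poisson generating function gives
$$EW_t=e^{-tx},\qquad EW_t^2=e^{-2tx+t^2v},\qquad \operatorname{Cov}(W_t,Z)=-tve^{-tx}.$$
Integrating (3) twice shows that the decomposition holds with
$$\xi=-\int_0^T\xi_t\,\kappa(t)\frac{dt}{t^2},\qquad \xi_t=W_t-e^{-tx}+te^{-tx}(Z-x).$$
We have $E\xi_t=0$. Since $t\le1$ and $T^2y\le4K$,
$$E\xi_t^2=e^{-2tx}\big(e^{t^2v}-1-t^2v\big)\le t^4v^2e^{-tx}e^{8K}.$$
Minkowski's inequality yields
$$(E\xi^2)^{1/2}\le(81e^4)^K\,v\min(T,2/x)\le(81e^4)^K\big(\min(x,2)+4\sqrt{Ky}\big).$$
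Squaring gives the claim. ∎

**Lemma 2.8.** Let $p\ge1$. There are $c,C>0$, depending only on $p$, with the following property. For every $K\ge1$ there are two laws for a variable $\zeta\in[0,4K^2]$, with the same moments up to order $K$, such that
$$E_0\zeta^p\le C,\qquad E_1\zeta^p\le C,\qquad |E_0\eta(\zeta)-E_1\eta(\zeta)|\ge c .$$

*Proof:* Let $k_0=\lceil p\rceil+2$, let $T_K$ be the Chebyshev polynomial of the first kind, and put
$$G(x)=T_K\Big(1-\frac{x}{2K^2}\Big),\qquad \Pi(x)=G(x)\prod_{i=1}^{k_0}\Big(x-\frac i{2k_0}\Big).$$
For $x=4K^2\sin^2\vartheta$ we have $G(x)=\cos2K\vartheta$. Hence the roots $z_1<\dots<z_K$ of $G$ satisfy $(2k-1)^2\le z_k\le4K^2$ and $|G'(z_k)|\ge1/(2\sqrt{z_k})$. Moreover $G\ge0.4$ on $[0,1/2]$, and $1\le G(-t)\le\cosh\sqrt t$ for $t\ge0$.

For each root $z$ of $\Pi$, put $w_z=1/\Pi'(z)$. The weights at the roots in $(0,1/2]$ are bounded uniformly in $K$, and $|w_{z_k}|\le2\sqrt{z_k}(z_k/2)^{-k_0}$. So $\sum_z|w_z|(1+z^p)\le C_1$, with $C_1$ depending only on $p$.

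The $w_z$ are proportional to the weights of a divided difference, so they annihilate polynomials of degree at most $K$. By partial fractions, $\sum_zw_z/(z+t)=-1/\Pi(-t)$. Since
$$z\log z=\int_0^\infty\Big(\frac z{1+t}-1+\frac t{z+t}\Big)dt,$$
and $\Pi(-t)$ has constant sign, we obtain
$$\Big|\sum_zw_z\eta(z)\Big|=\int_0^\infty\frac{t\,dt}{|\Pi(-t)|}\ge\int_0^\infty\frac{t\,dt}{(1+t)^{k_0}\cosh\sqrt t}>0 .$$
For the two laws, take the positive and negative parts of $w/C_1$, each completed by an atom at $0$. ∎

## III. ESTIMATOR AND RESULTS

Let $\Gamma_n=n^{-1}\sum_i\omega(i)\omega(i)^T$ and fix $\lambda\in(0,1]$. Let $\varepsilon\in[0,1]$, which may depend on $n$.

**Condition U($\varepsilon$).** The smallest eigenvalue of $\Gamma_n$ is at least $\lambda$, and $1-\omega_l(i)\le\varepsilon$ for at least $\lambda n$ indices $i$.

**Condition L($\varepsilon$).** $1-\omega_l(i)\ge\varepsilon$ for every $i$.

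Condition U(1) is just the eigenvalue bound. Put
$$\delta_n(\varepsilon)=\Big(\frac{\varepsilon}{n\log^3n}\Big)^{\frac s{2s+1}}+(n\log n)^{-\frac s{s+1}}+n^{-\frac12}.$$
Write $f=f_l$, $\beta=6\varepsilon/\lambda$ and $g=\beta n^{-1}\sum_ip_i$. From now on $n$ exceeds a constant depending only on the fixed parameters.

**Lemma 3.1.** Assume U($\varepsilon$). From the sample and an independent randomization one can construct two point processes $N^+,N^-$ with the following property. Outside an observable event of probability at most $e^{-cn}$, they coincide with independent Poisson processes of intensities $\nu(f+g)$ and $\nu g$. Here $\nu$ is known, and $n\lesssim\nu\le n$.

*Proof:* Let $\bar\omega=n^{-1}\sum_i\omega(i)$. Let $\mathcal R$ omit at most $\lambda n/4$ indices, and put $\Gamma=n^{-1}\sum_{i\in\mathcal R}\omega(i)\omega(i)^T$. In Euclidean norm $|\omega(i)|\le1$, so $\|\Gamma^{-1}\|\le2/\lambda$ and $|\Gamma\mathbf 1-\bar\omega|\le\lambda/4$.

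Suppose that the coordinates of $w$ sum to one and $|w-\bar\omega|\le\lambda/4$. The numbers $b_i=n^{-1}\omega(i)^T\Gamma^{-1}w$ satisfy $\sum_{\mathcal R}b_i\omega(i)=w$, and hence $\sum_{\mathcal R} b_i=1$. Also
$$nb_i=1+\omega(i)^T\Gamma^{-1}(w-\Gamma\mathbf 1)\ge0 .$$
By Carathéodory's theorem, $w$ is a convex combination of at most $m$ vectors $\omega(i)$ with $i\in\mathcal R$.

Choose $i\in\mathcal R$ with $1-\omega_l(i)\le\varepsilon$, and let $e_l$ be the $l$-th unit vector. Since $|\omega(i)-e_l|\le\sqrt2\,\varepsilon$, the preceding paragraph applies both to $\bar\omega$ and to $w=\bar\omega-(\omega(i)-e_l)/\beta$. (Take $w=\bar\omega$ if $\varepsilon=0$.) We obtain a group of at most $2m+1$ indices in $\mathcal R$ whose weight vectors have in their convex hull both
$$w^+=\frac{\omega(i)+\beta w}{1+\beta}=\frac{e_l+\beta\bar\omega}{1+\beta}\qquad\text{and}\qquad w^-=\bar\omega .$$
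Removing the group and repeating gives $n_1=\lfloor\lambda n/(8m+4)\rfloor$ disjoint groups.

In each group, draw the sign $+$ with probability $(1+\beta)/(1+2\beta)$, and the sign $-$ otherwise. Then select one observation according to the convex coefficients of $w^\pm$. The signed points are i.i.d., with subdensities $(f+g)/(1+2\beta)$ and $g/(1+2\beta)$.

Keep a Poisson number of these points, with mean $n_1/2$. This is possible unless that number exceeds $n_1$, which has probability at most $e^{-cn}$. The lemma follows with $\nu=n_1/(2+4\beta)$. ∎

Suppose that all components are bounded by a known constant $B$. This is automatic if they all lie in $B^s_{r,q}(A,L)$. With $\delta=\delta_n(\varepsilon)$, set
$$\gamma=\min\Big\{\frac13,\frac s{s+1},\frac1{2s+1}\Big\},\qquad K=\Big\lceil\frac{\gamma\log n}{42}\Big\rceil,\qquad M_j=2K+\sqrt{K\nu\beta B2^{-j}},$$
$$J=\lfloor\log_2\delta^{-1/s}\rfloor,\qquad J_1=\begin{cases}J,&s<1,\\ \lfloor\tfrac23\log_2n\rfloor,&s\ge1.\end{cases}$$
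Let $Z_Q=N^+(Q)-N^-(Q)$ and
$$\hat H(j,M)=\frac1\nu\sum_{Q\in\mathcal D_j}\Big\{\hat\eta_M\big(N^+(Q),N^-(Q)\big)+Z_Q\log(\nu2^{-j})\Big\}.$$
Empty cells contribute zero, so the sum is finite. The estimator is
$$\hat H=\hat H(J,M_J)+\sum_{j=J}^{J_1-1}\big\{\hat H(j+1,M_j)-\hat H(j,2M_j)\big\}.\tag{4}$$
On the exceptional event of Lemma 3.1 we put $\hat H=0$. Averaging over the randomization gives a nonrandomized estimator with no larger risk.

**Theorem 3.2.** (Upper bound) Let $1\le r<\infty$, $1\le q\le\infty$ and $s>1/r$, and assume U($\varepsilon$). If $f_l\in B^s_{r,q}(A,L)$ and all components are bounded by $B$, then
$$\big(E|\hat H-H(f_l)|^2\big)^{1/2}\lesssim\delta_n(\varepsilon).$$

**Remark 3.3.** The other components need no smoothness, support or tail condition. The estimator uses $s,\varepsilon,\lambda$ and $B$, but not the location of the support.

*Proof:* The exceptional event contributes $\lesssim e^{-cn}$ to the squared risk, so we may treat $N^\pm$ as exact Poisson processes. Put $x_Q=\nu F(Q)$ and $y_Q=\nu\int_Qg$. For $Q\in\mathcal D_j$ we have $y_Q\le\nu\beta B2^{-j}$, so Lemma 2.7 applies to every term of (4). At each level, $\sum_Qy_Q\lesssim n\varepsilon$. We bound the bias and the stochastic error separately.

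*The bias error.* By Lemma 2.7,
$$E\hat H(j,M)=H(P_jf)-\Delta(j,M),\qquad \Delta(j,M)=\frac1\nu\sum_{Q\in\mathcal D_j}d_M(x_Q).$$
Expectation and summation commute here because the centered summands are independent with summable variances.

Put $\sigma_j=M_j/(K^2\nu)$. The terms $H(P_jf)$ telescope, and Lemma 2.6(3) gives
$$|E\hat H-H(f)|\le\big(H(P_{J_1}f)-H(f)\big)+\Delta(J,M_J)+8\sum_{j=J}^{J_1-1}S_j(\sigma_j).\tag{5}$$
By the definition of $\delta$,
$$(n\log n)^{-1}\le\delta^{1+1/s},\qquad \varepsilon/(n\log^3n)\le\delta^{2+1/s}.$$
Since $2^{-J}\asymp\delta^{1/s}$, it follows that
$$\sigma_j\lesssim\frac1{n\log n}+\delta^{1+1/s}2^{-(j-J)/2},\qquad \sigma_J\lesssim2^{-J(s+1)}.\tag{6}$$

By Lemma 2.4(2) and (3), the first term of (5) is $\lesssim2^{-Js}$ if $s<1$, and $\lesssim n^{-2/3}\log n$ if $s\ge1$. Both are $\lesssim\delta$.

By Lemmas 2.4(1) and 2.6(1), the second term is
$$\lesssim2^J\sigma_J+\sigma_J^{1-\alpha}\sum_{i\ge8A2^J}i^{-\alpha(s+1)}\lesssim2^{-Js}\lesssim\delta .$$

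The third term is present only if $s\ge1$. The function $S_j$ is increasing and subadditive. So (6) and Lemma 2.4(4) give
$$S_j(\sigma_j)\lesssim\delta\,2^{-\frac{(j-J)s}{2s+2}}+\min(a_n,V_j),\qquad a_n=(n\log n)^{-s/(s+1)}.$$
The first parts sum to $\lesssim\delta$. For the second parts there are two cases.

1. If $s>1$, their sum is $\lesssim a_n\log n\lesssim n^{-1/2}$.
2. If $s=1$, then $a_n\le\delta(\log n)^{-1/2}$ and $V_j\lesssim\delta2^{-(j-J)}\log n$. Hence $\min(a_n,V_j)\le a_n^{2/3}V_j^{1/3}\lesssim\delta2^{-(j-J)/3}$.

Thus the bias is $\lesssim\delta$.

*The stochastic error.* We have $n^{-1/2}\le\delta\lesssim n^{-s/(2s+1)}$ and $2^{J_1}\le n^{2/3}+(n\log n)^{1/(s+1)}$. Consequently each of the quantities
$$\frac\varepsilon n,\qquad\frac{2^{J_1}+n^{1/(s+1)}}{n^2},\qquad\frac{V_j}n\quad(J\le j<J_1)\tag{7}$$
is $\lesssim\delta^2n^{-\gamma}\log^3n$. Lemma 2.7 splits each centered $\hat H(j,M)$ into a linear part and a remainder. Cells of one level are independent.

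(a) By Lemma 2.4(1), each remainder has variance
$$\lesssim e^{21K}\Big(\frac{2^{J_1}+n^{1/(s+1)}}{n^2}+\frac\varepsilon n\Big)\lesssim\delta^2n^{-\gamma/2}\log^3n .$$

(b) Consider the linear part of the $j$-th difference in (4). Let $Q'$ be a half of $Q\in\mathcal D_j$, and put $a=x_{Q'}$ and $c=x_Q/2$. By Lemma 2.6(2), the coefficient of $(Z_{Q'}-a)/\nu$ is $\eta'_{M_j}(a)-\eta'_{M_j}(c)$.

By Lemma 2.6(4), this coefficient is at most $|\log(a/c)|$ in absolute value. It is also $\lesssim\log n$, because the oscillation of $\eta_M'$ on $[0,n]$ is at most $1+\log(81^Kn)$. Finally, $\operatorname{Var}Z_{Q'}=a+2y_{Q'}$, and $a\log^2(a/c)\lesssim|a-c|$ for $0\le a\le2c$. So this linear part has variance
$$\lesssim\frac{V_j+\varepsilon\log^2n}{n}\lesssim\delta^2n^{-\gamma}\log^5n .$$

(c) In $\hat H(J,M_J)$, the coefficient of $(Z_Q-x_Q)/\nu$ is $\chi_Q=\eta'_{M_J}(x_Q)+\log(\nu2^{-J})$. The same oscillation bound, together with $|\eta'_{M_J}(1)|\lesssim\log n$, gives $|\chi_Q|\lesssim\log n$. If $f_Q=2^JF(Q)>0$, then
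$$\chi_Q=-\log f_Q-1-d'_{M_J}(x_Q),\qquad 0\le d'_{M_J}(x_Q)\le1+\log_+(2^J\sigma_J/f_Q).$$
Since $2^J\sigma_J\lesssim1$ and $f_Q\lesssim1$, we get $f_Q\chi_Q^2\lesssim f_Q^\alpha$. This linear part therefore has variance
$$\lesssim\frac1n\int(P_Jf)^\alpha+\frac{\varepsilon\log^2n}n\lesssim\delta^2 .$$

There are $\lesssim\log n$ terms of types (a) and (b). Adding standard deviations gives $(\operatorname{Var}\hat H)^{1/2}\lesssim\delta$. ∎

**Theorem 3.4.** (Lower bound) Let $1\le r<\infty$, $1\le q\le\infty$, $s>1/r$ and $L\ge L_0(s,r,q,A)$, and assume L($\varepsilon$). Then
$$\inf_{\tilde H}\ \sup_{f_1,\dots,f_m\in B^s_{r,q}(A,L)}E|\tilde H-H(f_l)|\gtrsim\delta_n(\varepsilon).$$
The bound remains true if the other components are known.

*Proof:* We may assume $\varepsilon\le1/2$. Fix three $C^\infty$ densities: $\psi$ supported in $[0,1]$, $f^0$ supported in $[3A/4,A]$, and $g^0$ supported in $[-A/4,A/2]$. Choose $g^0$ so that $g^0\ge c_0\|\psi\|_\infty$ on $[0,A/4]$, for some $c_0>0$. Set $f_k=g^0$ for $k\ne l$.

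*The parametric term.* Take $f=tf^0+(1-t)f^0(\cdot+A/2)$, with $t=1/3$ and $t=1/3+n^{-1/2}$. The two entropies differ by $\asymp n^{-1/2}$, and the two samples have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives a risk $\gtrsim n^{-1/2}$.

*Two priors.* Let $\delta_0=\delta_n(\varepsilon)-n^{-1/2}$, and put
$$N=\lceil\delta_0^{-1/s}\rceil,\qquad h=\frac A{4N},\qquad \tau=c_1\delta_0,\qquad K=\lceil2\log_2n\rceil,$$
where $c_1\in(0,1]$ is chosen below. Note that $n^{1/(2s+1)}\lesssim N\lesssim n$.

Under prior $\iota\in\{0,1\}$, draw $\zeta_1,\dots,\zeta_N$ independently from law $\iota$ of Lemma 2.8, with $p=\max(r,4)$. With $\psi_i(x)=\psi(x/h-i+1)$, define
$$f_\zeta=\tau\sum_{i=1}^N\zeta_i\psi_i+(1-\mu)f^0,\qquad \mu=\tau h\sum_i\zeta_i .$$
Since $\mu\le A\tau K^2\le1/2$, this is a density supported in $[0,A]$. The mean $\bar\mu$ of $\mu$ is the same under both priors, and $\operatorname{Var}\mu\lesssim\tau^2/N$.

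The bumps have disjoint interiors. Their sum has $L_r$ norm $\lesssim u$ and $D$-th modulus $\lesssim u\min(1,(t/h)^D)$, where $u=\tau(h\sum\zeta_i^r)^{1/r}$. Its Besov norm is therefore $\lesssim uh^{-s}\lesssim(h\sum\zeta_i^r)^{1/r}$, with constants independent of $L$ and $c_1$. By Markov's inequality, $f_\zeta\in B^s_{r,q}(A,L)$ with probability at least $9/10$ if $L_0$ is large enough.

*Separation.* Direct computation gives $H(f_\zeta)=\tau h\sum_i\eta(\zeta_i)+\Theta(\mu)$, where
$$\Theta(\mu)=\mu\log(1/\tau)+\mu H(\psi)+\eta(1-\mu)+(1-\mu)H(f^0).$$
On $[0,1/2]$ the function $\Theta$ has Lipschitz constant $\lesssim\log n$. Put $H_\iota=\frac A4\tau E_\iota\eta(\zeta)+\Theta(\bar\mu)$. Then
$$|H_0-H_1|\gtrsim\tau,\qquad E_\iota|H(f_\zeta)-H_\iota|\lesssim\tau N^{-1/2}\log n=o(\tau).\tag{8}$$

*Indistinguishability.* Take a draw from $(1-\varepsilon)f_\zeta+\varepsilon g^0$. Keep it with probability $\omega_l(i)/(1-\varepsilon)$, and otherwise replace it by a draw from $g^0$. The result has the law of $X_i$. Up to an event of probability $o(1)$, the sample can thus be generated from a Poisson process of intensity $2n[(1-\varepsilon)f_\zeta+\varepsilon g^0]$.

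Put $y=2nc_0\varepsilon h$. This process can in turn be generated from counts which, given $\zeta$, are independent with
$$Y_0\sim\text{Poisson}\big(2n(1-\varepsilon)(1-\mu)\big),\qquad Y_i\sim\text{Poisson}\big(y+2n(1-\varepsilon)\tau h\zeta_i\big).$$
To do so, draw $Y_0$ points from $f^0$ and $Y_i$ points from $\psi_i/h$, and add a Poisson process of known intensity $2n\varepsilon(g^0-c_0\sum_i\psi_i)$.

Poisson laws with means $a,a'$ are within $|\sqrt a-\sqrt{a'}|$ in total variation. Replacing $\mu$ by $\bar\mu$ in the law of $Y_0$ therefore changes each joint law by
$$\lesssim\tau\sqrt{n/N}\lesssim\big(n\delta_0^{2+1/s}\big)^{1/2}=o(1).$$
After this replacement the counts are independent under each prior, and $Y_0$ has the same law under both.

For $i\ge1$, the conditional mean $a$ of $Y_i$ lies in $[y,\Lambda]$, where $\Lambda=y+X$ and $X=8n\tau hK^2$. We have
$$\frac{X^2}\Lambda\le\min\Big(X,\frac{X^2}y\Big)\lesssim c_1\min\Big(n\delta_0^{1+1/s}\log^2n,\ \frac{n\delta_0^{2+1/s}\log^4n}{\varepsilon}\Big)\lesssim c_1\log n .$$
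The last step holds because one of the two terms of $\delta_0$ is at least $\delta_0/2$. Choose $c_1$ so that $X^2/\Lambda\le K/(4e)$.

Let $\mathsf p_a$ be the Poisson law with mean $a$, and let $\mathsf P_0,\mathsf P_1$ be the two marginal laws of $Y_i$. We use the identity
$$\sum_{k\ge0}\frac{\mathsf p_a(k)\mathsf p_{a'}(k)}{\mathsf p_\Lambda(k)}=e^{(a-\Lambda)(a'-\Lambda)/\Lambda}.$$
With the Cauchy–Schwarz inequality and the matching moments, it gives
$$\|\mathsf P_0-\mathsf P_1\|_1^2\le\sum_{k>K}\frac{\big(E_0(a-\Lambda)^k-E_1(a-\Lambda)^k\big)^2}{k!\,\Lambda^k}\le4\sum_{k>K}4^{-k}\lesssim n^{-4}.$$
There are $N\lesssim n$ such counts. Hence the two marginal laws of the sample are at total variation distance $o(1)$.

Now suppose that $\tilde H$ has maximal risk at most $|H_0-H_1|/20$. Consider the test that selects the $H_\iota$ nearer to $\tilde H$. By (8) and Markov's inequality, each of its error probabilities is at most $\frac1{10}+\frac15+o(1)$. But their sum must be at least $1-o(1)$. This contradiction shows that the risk is $\gtrsim\delta_0$. All the estimates are uniform in $\varepsilon$. ∎

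**Corollary 3.5.** Let $1\le r<\infty$, $1\le q\le\infty$, $s>1/r$ and $L\ge L_0$, and assume U($\varepsilon$) and L($\lambda\varepsilon$). Then the minimax error for $H(f_l)$ over $f_1,\dots,f_m\in B^s_{r,q}(A,L)$, in mean or root mean square, is $\asymp\delta_n(\varepsilon)$. In particular:

1. If the smallest eigenvalue of $\Gamma_n$ is at least $\lambda$ and $\omega_l(i)\le1-\lambda$ for all $i$, the minimax error is $\asymp(n\log^3n)^{-s/(2s+1)}$.
2. For $s\ge1$, the rate $n^{-1/2}$ is attainable if and only if $\varepsilon\lesssim n^{-1/(2s)}\log^3n$.
3. For $s<1$, the pure-sample rate $(n\log n)^{-s/(s+1)}$ is attainable if and only if $\varepsilon\lesssim(n\log n)^{-s/(s+1)}\log^2n$.

*Proof:* Combine Theorems 3.2 and 3.4, using $\delta_n(\lambda\varepsilon)\asymp\delta_n(\varepsilon)$. For (1), take $\varepsilon=1$. For (2) and (3), compare the terms of $\delta_n(\varepsilon)$. ∎

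**Remark 3.6.** For example, let half of the observations have weights $(1-\varepsilon,\varepsilon)$ and the other half $(1/3,2/3)$. With $l=1$, the corollary applies with one value of $\lambda$ for all $\varepsilon\in[0,1/3]$. We do not claim matching bounds for designs outside the corollary, or for $r=\infty$.

**Remark 3.7.** The third power of the logarithm can be read from the proof. Against a background count $y$, the scale $M$ is of order $\sqrt{y\log n}$. Because cell masses are nonnegative, formula (2) resolves the singularity of $\eta$ down to $M/K^2\asymp\sqrt{y/\log^3n}$. That formula is available only for nonnegative arguments, whereas smooth wavelet projections of a density may be negative. This is why (4) uses Haar cells at every smoothness and recovers the order $s$ through Lemma 2.4(4).
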